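# Secure Communication from Bound Information with Unreliable Entanglement Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical wiretap channel is considered with entanglement assistance that the eavesdropper may intercept, so the message must stay secret even when she holds the receiver's entire share. We show that such assistance can succeed where unlimited two-way public discussion fails. There is a channel with ternary input and ternary legitimate output whose secret-key capacity with public discussion is zero, while its assisted secrecy capacity is positive without any feedback. The rate we certify is very small, but parallel copies make the gap arbitrarily large. We then treat erasure eavesdroppers, who see either both the input and the output or nothing. When the receiver's public messages do not depend on his share, assistance and discussion together give a positive rate if and only if the intrinsic information is positive. For a constant erasure probability and a main channel with positive entries, we determine exactly which main channels make this threshold strictly lower than that of classical protocols.

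## I. Introduction

Physical layer security derives secrecy from channel noise. In the wiretap model [1], [2], Alice can send Bob a secret message unless the channel to the eavesdropper, Eve, is less noisy than his. Maurer [3] showed that feedback over an authenticated public channel can create secrecy even then (see also [4]). Public discussion has its own limit, as the key rate never exceeds the intrinsic information [5]. Gisin and Wolf [6] asked whether the key rate can vanish while the intrinsic information is positive. Such *bound information* was recently shown to exist by Pauwels, Gisin, and Renner [7]. Related obstructions arise for the measurement data of quantum key distribution [8], [9].

Entanglement would supply a key if it were known to have reached Bob. In the setting of unreliable assistance [10], Alice receives no such confirmation. Lederman and Pereg [11], [12] studied secure communication in this setting, with an adversary who may intercept Bob's share. Their model gives operational meaning to the assumption of Qi, Sharma, and Wilde [13] that the share counts as side information for both receivers. An interceptable share is not a key, and by itself it provides no secrecy.

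The motivation in [10], [11] is to manage without feedback. It is therefore natural to ask how the two resources compare. Can entanglement that Eve may steal create secrecy on a channel where no amount of public feedback does?

We show that it can, even when the channel is classical. The mechanism is *exclusion*. Classical advantage distillation relies on Bob being better than Eve at telling two inputs apart. With an interceptable share, it is enough that he be much better at ruling out one of $k$ inputs. We establish the following.

1. For a family of modulo-additive channels, the capacity with unlimited public discussion is zero, yet the excess rate in the feedback-free model of [11] is positive (Theorem 7).
2. For every erasure eavesdropper, interceptable entanglement together with discussion gives a positive rate exactly when the intrinsic information is positive (Theorem 5). Here Bob's public messages may not depend on the share.
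3. For a constant erasure probability and a main channel with positive entries, the assisted threshold is a minimum over cycles in the channel matrix. The classical threshold is strictly higher if and only if no cycle of length two attains this minimum (Theorem 6).

Thus, the erasure model contains open families of sources with bound information, and interceptable entanglement unlocks all of its bound information.

Several earlier results are related. Brandão and Oppenheim [14] studied encryption over an insecure quantum channel, and Cai and Winter [15] studied wiretap coding assisted by noisy correlation. Quantum channels of zero quantum or private capacity can activate one another [16], [17]. Entanglement can also help classical channels with transmitter state information [18] or with several transmitters [19]. None of these compares against interactive key agreement from classical noise. In [9], bound secrecy is overcome by quantum operations on the entangled source before it is measured. Here the noise is classical from the outset, and Eve may hold the only quantum system that leaves Alice's laboratory.

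Our analysis builds on the erasure model of Gohari, Günlü, and Kramer [20], the auxiliary receiver of Gohari and Anantharam [21], and the two-input reduction of Ordentlich and Polyanskiy [22]. The use of a logarithmic singularity of the entropy to prove positivity follows Siddhu [23].

Section II gives the definitions, and Section III reviews previous work. The results are stated in Section IV and proved in Sections V–IX. Section X concludes with a discussion.

## II. Definitions

### A. Basic Definitions

All alphabets are finite, all Hilbert spaces are finite dimensional, and logarithms are to base 2. For a positive semidefinite matrix $A$, not necessarily normalized, let $S(A)=-\mathrm{Tr}\,A\log A$. We call a pair $c=(x,y)\in\mathcal X\times\mathcal Y$ a *cell*. A nonnegative function on cells is a *product* if it has the form $a(x)b(y)$.

### B. Wiretap Channel

A classical wiretap channel is a memoryless channel $\mathcal N(y,z|x)$, with $|\mathcal X|,|\mathcal Y|\ge2$. Its marginals are the main channel $W(y|x)$ and Eve's channel $\overline W(z|x)$. We also write $W(c)$ for $W(y|x)$.

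An *erasure eavesdropper* is specified by a function $\varepsilon:\mathcal X\times\mathcal Y\to[0,1]$. Given the cell $(x,y)$, Eve receives an erasure symbol with probability $\varepsilon(x,y)$, and receives $(x,y)$ otherwise. We denote this wiretap channel by $\mathcal N_{W,\varepsilon}$.

A *cycle* of length $k\ge2$ consists of distinct inputs $x_1,\dots,x_k$ and distinct outputs $y_1,\dots,y_k$, with indices taken modulo $k$. If $W$ has positive entries, the ratio of the cycle is

$$
\theta=\prod_{i=1}^k\left(\frac{W(y_i|x_{i+1})}{W(y_i|x_i)}\right)^{1/k}. \tag{1}
$$

Let $\varepsilon_*(W)$ be the least ratio over all cycles, and $\varepsilon_2(W)$ the least ratio over cycles of length two. Then $0<\varepsilon_*\le\varepsilon_2\le1$.

### C. Coding with Unreliable Assistance

**Definition 1** (see [11]). A code of length $n$ with unreliable entanglement assistance has a guaranteed message $M$ of rate $R$ and an excess message $M'$ of rate $R'$, which are independent and uniform. It consists of:

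- a pure state $\Psi_{G_AG_B}$;
- for each message pair, a measurement on $G_A$ whose outcome is the input $X^n$;
- a decoder for $(M,M')$ acting on $Y^nG_B$, and a decoder for $M$ acting on $Y^n$ alone.

A pair $(R,R')$ is achievable if both error probabilities and the leakage $I(MM';Z^nG_B)$ can be made to vanish as $n\to\infty$. The closure of the set of achievable pairs is $\mathcal C_{\text{S-EA*}}(\mathcal N)$. We let $C_{\text{S-EA}}(\mathcal N)$ be the largest $R'$ such that $(0,R')$ lies in this region.

### D. Coding with Public Discussion

**Definition 2.** In a protocol with public discussion, Alice and Bob have private randomness. They exchange any finite number of noiseless authenticated messages before, between, and after the $n$ channel uses, and Alice chooses her inputs adaptively. Eve sees the transcript $F$. The capacity $C_{\text{PD}}(\mathcal N)$ is the supremum of rates at which a uniform message $M$ can be sent with vanishing error and vanishing $I(M;Z^nF)$.

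By the one-time pad, $C_{\text{PD}}$ is the usual secret-key capacity of the channel with two-way discussion.

**Definition 3.** In an *assisted* protocol with public discussion, Alice may also operate on her share of a state $\Psi_{G_AG_B}$. Bob's public messages depend only on his channel outputs, his randomness, and the transcript. He uses $G_B$ only in the final decoding. The leakage is $I(M;Z^nFG_B)$, and the capacity is $C_{\text{PD-EA}}(\mathcal N)$.

*Remark 1.* The restriction on Bob keeps the assistance unreliable. If he could announce that the share had arrived, the parties would simply use it as a key.

Clearly $C_{\text{PD-EA}}\ge\max\{C_{\text{PD}},C_{\text{S-EA}}\}$.

## III. Previous Work

### A. Without Public Discussion

We use the following coding theorem.

**Theorem 1** (see [24], [25]). Consider a memoryless wiretap channel with a classical input $U$ and quantum outputs $B$ and $E$. For every input distribution, every positive rate below $I(U;B)-I(U;E)$ is achievable by a stochastic encoder, with vanishing error and vanishing $I(M;E^n)$.

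Only the two marginal channels matter in this statement. It therefore applies when $G_B$ is counted in $B$ for reliability and in $E$ for secrecy.

### B. With Public Discussion

The intrinsic information of a source [5] is

$$
I(X;Y{\downarrow}Z)=\inf I(X;Y|J),
$$

where $J$ is generated from $Z$ by a channel. The infimum is attained with a finite alphabet [26].

**Theorem 2** (see [20]). Let $W$ have positive entries, let $\varepsilon$ be constant, and consider the source generated by $\mathcal N_{W,\varepsilon}$ with a uniform input. Its secret-key rate is zero if $\varepsilon\le\varepsilon_*$ and positive if $\varepsilon>\varepsilon_2$.

The two thresholds agree if either alphabet is binary. Our separations lie between them.

## IV. Results

### A. Achievability

For a channel $V(o|i)$ with $k\ge2$ inputs, define the sum of harmonic means

$$
h(V)=\sum_o\frac{k}{\sum_{i=1}^k 1/V(o|i)}, \tag{2}
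$$

where a term is zero if $V(o|i)=0$ for some $i$.

**Theorem 3.** If a classical wiretap channel satisfies $h(\overline W)>h(W)$, then $C_{\text{S-EA}}(\mathcal N)>0$.

*Remark 2.* We have

$$
\sum_o\min_iV(o|i)\le h(V)\le k\sum_o\min_iV(o|i). \tag{3}
$$

For a uniform input, $\frac1k\sum_o\min_iV(o|i)$ is the least error probability in naming an input that was *not* sent. Hence $h$ measures the difficulty of exclusion.

Public discussion can amplify an advantage in exclusion.

**Theorem 4.** If a classical wiretap channel has a cycle with

$$
\sum_z\prod_{i=1}^k\mathcal N(y_i,z|x_i)^{1/k}>\prod_{i=1}^kW(y_i|x_{i+1})^{1/k}, \tag{4}
$$

then $C_{\text{PD-EA}}(\mathcal N)>0$. One public message in each direction suffices.

For $k=2$, condition (4) is a classical advantage distillation criterion (see [20]). Entanglement makes cycles of every length usable.

### B. Exact Criterion for Erasure Eavesdroppers

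**Theorem 5.** For every main channel $W$ and every erasure function $\varepsilon$, the following are equivalent:

1. $C_{\text{PD-EA}}(\mathcal N_{W,\varepsilon})>0$.
2. $I(X;Y{\downarrow}Z)>0$ for a uniform input.
3. Some cycle satisfies $\prod_i\varepsilon(x_i,y_i)W(y_i|x_i)>\prod_iW(y_i|x_{i+1})$.

If $W$ has positive entries and $\varepsilon$ is constant, these conditions read $\varepsilon>\varepsilon_*(W)$.

### C. Separation from Public Discussion

**Theorem 6.** Let $W$ have positive entries, and consider $\mathcal N_{W,\varepsilon}$ with constant $\varepsilon$.

(a) If $\varepsilon\le\dfrac{\varepsilon_2}{(|\mathcal X|-1)(|\mathcal Y|-1)}$, then $C_{\text{PD}}=0$.

(b) If $\varepsilon_*<\varepsilon_2$, there is $\varepsilon'>\varepsilon_*$ such that $C_{\text{PD}}=0<C_{\text{PD-EA}}$ for all $\varepsilon\in(\varepsilon_*,\varepsilon']$.

(c) If $\varepsilon_*=\varepsilon_2$, then $C_{\text{PD}}$ and $C_{\text{PD-EA}}$ vanish for the same values of $\varepsilon$.

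By Theorem 5, the uniform-input sources in part (b) have bound information. The condition $\varepsilon_*<\varepsilon_2$ is open in $W$.

The next theorem gives the separation in the model of [11], which has no public channel. The *geometric channel* $W_{k,q}$ has input and output alphabets $\mathbb Z_k$. It adds, modulo $k$, a noise that equals $j\in\{0,\dots,k-1\}$ with probability proportional to $q^j$.

**Theorem 7.** Let $k\ge3$ and $0<q<1$. The geometric channel has $\varepsilon_*=q^{k-1}$ and $\varepsilon_2=q^{k/2}$, so Theorem 6(b) applies to it. Moreover, if the constant erasure probability satisfies

$$
k^2q^{k-1}\le\varepsilon\le\frac{q^{k/2}}{(k-1)^2}, \tag{5}
$$

then

$$
C_{\text{PD}}=0<C_{\text{S-EA}}.
$$

For example, (5) holds with $k=3$, $q=10^{-4}$, and $\varepsilon=2\cdot10^{-7}$. For every fixed $q$, the interval is nonempty once $k$ is large.

**Corollary 8.** For every integer $R\ge0$ and every $R'>0$, there is a classical wiretap channel $\mathcal N$ with $C_{\text{PD}}(\mathcal N)=R$ and $(R,R')\in\mathcal C_{\text{S-EA*}}(\mathcal N)$.

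For these channels, the guaranteed rate alone matches the best interactive classical protocol, and the excess rate is arbitrarily large.

## V. Proof of Theorem 3

### A. Code Construction

Label the inputs $1,\dots,k$. On $\mathbb C^k$, define

$$
|+\rangle=\frac1{\sqrt k}\sum_i|i\rangle,\qquad P=|+\rangle\langle+|,\qquad \Pi=\mathbb 1-P,\qquad D=\Pi-P.
$$

For $0<s<1$, let $T=\Pi+\sqrt s\,P$ and $\nu=\mathrm{Tr}\,T^2=k-1+s$. For each channel use, the assistance is

$$
|\Psi_s\rangle=\nu^{-1/2}\sum_i|i\rangle_{G_A}\otimes T|i\rangle_{G_B}. \tag{6}
$$

To encode a bit $u$, Alice applies $D^u$ to her share, measures it in the standard basis, and transmits the outcome $i$.

The matrix $D$ is real, symmetric, and commutes with $T$. The unnormalized state left on $G_B$ is therefore $\nu^{-1/2}D^uT|i\rangle$. Its squared norm is $1/k$, so the channel input is uniform and independent of $u$.

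### B. Information Analysis

**Lemma 9.** Let $U$ be a uniform bit, and let $O$ be the output of any channel $V$ whose input is generated as above. As $s\to0$,

$$
I(U;OG_B)=\frac{1-h(V)}{k-1}\,s\log\frac1s+\mathcal O(s). \tag{7}
$$

*Proof.* Fix an output $o$. Let $w$ be the diagonal matrix with entries $V(o|i)$, and let $\bar w=\langle+|w|+\rangle$. Given $u$, the unnormalized state of $G_B$ that accompanies $o$ is $\nu^{-1}D^uTwTD^u$. Its average over $u$ is $\nu^{-1}(\Pi w\Pi+s\bar wP)$. These matrices have equal traces, so the contribution of $o$ to $I(U;OG_B)$ is

$$
\nu^{-1}\big[S(\Pi w\Pi+s\bar wP)-S(TwT)\big]. \tag{8}
$$

The first matrix is block diagonal, which gives

$$
S(\Pi w\Pi+s\bar wP)=S(\Pi w\Pi)+\bar w\,s\log\tfrac1s+\mathcal O(s).
$$

The matrix $TwT$ has the same spectrum as $w^{1/2}T^2w^{1/2}=A+sB$, where

$$
A=w^{1/2}\Pi w^{1/2},\qquad B=w^{1/2}Pw^{1/2}.
$$

Likewise, $A$ has the same spectrum as $\Pi w\Pi$. There are two cases.

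Suppose that some diagonal entry of $w$ is zero. Then no nonzero vector $w^{1/2}\xi$ is proportional to $|+\rangle$, so $A$ is positive definite on the support of $w$. Since $B$ is supported there as well, $S(A+sB)=S(A)+\mathcal O(s)$.

Suppose instead that $w$ is invertible. The kernel of $A$ is then spanned by $w^{-1/2}|+\rangle$. By first-order perturbation of a simple eigenvalue, the least eigenvalue of $A+sB$ is $s\hat w+\mathcal O(s^2)$, where

$$
\hat w=\frac{1}{\langle+|w^{-1}|+\rangle}.
$$

This is the harmonic mean in (2). The other eigenvalues stay away from zero and move by $\mathcal O(s)$. Hence $S(A+sB)=S(A)+\hat w\,s\log\frac1s+\mathcal O(s)$.

Set $\hat w=0$ in the first case. In both cases, (8) equals $\nu^{-1}(\bar w-\hat w)\,s\log\frac1s+\mathcal O(s)$. Summing over $o$ gives (7), since $\sum_o\bar w=1$ and $\sum_o\hat w=h(V)$. ∎

Applying the lemma to $W$ and to $\overline W$ yields

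$$
I(U;YG_B)-I(U;ZG_B)=\frac{h(\overline W)-h(W)}{k-1}\,s\log\frac1s+\mathcal O(s). \tag{9}
$$

Fix $s$ small enough that this is positive. Theorem 1, with $B=YG_B$ and $E=ZG_B$, supplies a code for the bits $U^n$. Together with $\Psi_s^{\otimes n}$ and Alice's measurements, it is a code as in Definition 1, with $R=0$ and $R'>0$. ∎

## VI. Proof of Theorem 4

### A. Notation

Fix a cycle satisfying (4), and put

$$
\gamma(z)=\prod_i\mathcal N(y_i,z|x_i)^{1/k},\qquad \Gamma=\sum_z\gamma(z),\qquad \Lambda=\prod_iW(y_i|x_{i+1})^{1/k}.
$$

Thus $\Gamma>\Lambda$.

We use blocks of length $b=k\ell$, divided into $k$ segments of length $\ell$. Let $\mathbf x_i$ be the block whose $r$th segment repeats $x_{i+r}$. Let $\mathbf y_j$ be the block whose $r$th segment repeats $y_{j+r}$. These cyclic shifts extend the swapping construction of [20].

Alice transmits one of the blocks $\mathbf x_i$, and Bob *accepts* if he receives one of the blocks $\mathbf y_j$. The probability

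$$
W^b(\mathbf y_j|\mathbf x_i)=\prod_rW(y_{j+r}|x_{i+r})^\ell
$$

depends only on $j-i$. Hence the acceptance probability $p$ does not depend on $i$, and it is positive because $\Gamma>0$. Conditioned on acceptance, we obtain a wiretap channel

$$
\mathcal N'(j,\mathbf z|i)=\frac1p\,\mathcal N^b(\mathbf y_j,\mathbf z|\mathbf x_i),
$$

with marginals $W'$ and $\overline W'$.

### B. Exclusion Analysis

Since $W'(j|j+1)=\Lambda^b/p$, the upper bound in (3) gives

$$
h(W')\le k^2\Lambda^b/p. \tag{10}
$$

For Eve, the lower bound in (3) gives

$$
h(\overline W')\ge\frac1p\sum_{\mathbf z}\min_i\mathcal N^b(\mathbf y_i,\mathbf z|\mathbf x_i).
$$

Restrict this sum to blocks $\mathbf z$ whose $k$ segments all have the same type $\tau$. For such a block,

$$
\mathcal N^b(\mathbf y_i,\mathbf z|\mathbf x_i)=\prod_z\gamma(z)^{k\ell\tau(z)}\quad\text{for every } i.
$$

Let $g_\tau$ be the size of the type class of $\tau$ in $\mathcal Z^\ell$, multiplied by $\prod_z\gamma(z)^{\ell\tau(z)}$. The restricted sum equals $\sum_\tau g_\tau^k$. Now $\sum_\tau g_\tau=\Gamma^\ell$, and there are at most $(\ell+1)^{|\mathcal Z|}$ types. Therefore,

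$$
h(\overline W')\ge\frac{\Gamma^b}{p\,(\ell+1)^{k|\mathcal Z|}}. \tag{11}
$$

By (10) and (11), we can fix $\ell$ so that $h(\overline W')>h(W')$. We then fix $s$ so that (9) is positive for $\mathcal N'$.

### C. Code Construction

In each of $L$ blocks, Alice draws a fresh uniform bit $U$. She obtains $i$ from a fresh copy of $\Psi_s$, as in Section V, and transmits $\mathbf x_i$. Bob then announces which blocks he accepted. This announcement depends on his channel outputs alone.

With probability tending to one, at least $L'=\lfloor pL/2\rfloor$ blocks are accepted. The parties keep the first $L'$ of them, and abort if there are too few. Since $p$ does not depend on $i$, acceptance does not change the joint state of $U$, $i$, and $G_B$. Given Bob's announcement, the kept blocks are therefore independent copies of the experiment of Section V over $\mathcal N'$. They are also independent of all discarded blocks.

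Alice encodes her message into bits $K_1,\dots,K_{L'}$ and publishes $K_t\oplus U_t$ for each kept block, as in [3]. This creates a memoryless wiretap channel with input $K$. For uniform $K$, and for either receiver's output $O$,

$$
I(K;K\oplus U,\,O,\,G_B)=I(U;OG_B).
$$

Theorem 1 now gives a positive rate per kept block. The announcement and the discarded blocks add no leakage. Since $L'/(bL)\to p/(2b)>0$, the rate per channel use is positive. ∎

## VII. Proof of Theorem 5

Call a channel $\pi(j|x,y)$ a *separator* for $W$ if $W(y|x)\pi(j|x,y)$ is a product for every $j$. Given a protocol, let $J_t$ be generated from the cell $(X_t,Y_t)$ by $\pi$, using fresh randomness. These variables serve only in the analysis.

**Lemma 10.** For every separator and every protocol as in Definition 3, Bob's estimate $\hat M$ satisfies

$$
I(M;\hat M)\le I(M;J^nFG_B).
$$

*Proof.* Let $v_A$ comprise Alice's message, randomness, and inputs. Let $v_B$ comprise Bob's randomness and outputs. Fix a transcript $f$.

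Alice's operations, with the outcomes and incoming messages specified by $(v_A,f)$, leave an unnormalized state $\alpha(v_A,f)$ on $G_B$. Bob's randomness and messages contribute a scalar factor $\beta(v_B,f)$, because he does not touch $G_B$ before decoding. The unnormalized state of $G_B$ associated with $(v_A,v_B,f,j^n)$ is thus

$$
\alpha(v_A,f)\,\beta(v_B,f)\prod_{t=1}^nW(y_t|x_t)\,\pi(j_t|x_t,y_t).
$$

Each term of the last product splits into a function of $x_t$ and a function of $y_t$. Hence $V_B$ is independent of $V_AG_B$ given $(J^n,F)$, and

$$
I(M;\hat M)\le I(M;V_BJ^nFG_B)=I(M;J^nFG_B).\qquad∎
$$

**Lemma 11.** If condition 3 of Theorem 5 fails, there is a product $Q$ with $\varepsilon W\le Q\le W$ on every cell.

*Proof.* Put $E=\varepsilon W$. Let $\mathcal X_0$ and $\mathcal Y_0$ be the rows and columns in which $E$ has a positive entry.

First, $W$ is positive on $\mathcal X_0\times\mathcal Y_0$. Indeed, if $W(y|x)=0$ there, choose $x',y'$ with $E(x',y)>0$ and $E(x,y')>0$. These two cells form a cycle that satisfies condition 3.

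Form a directed graph on $\mathcal X_0\sqcup\mathcal Y_0$. It has an edge $y\to x$ of length $\log W(y|x)$, and an edge $x\to y$ of length $-\log E(x,y)$ whenever $E(x,y)>0$. A directed cycle with two edges has nonnegative length since $E\le W$. Longer simple cycles have nonnegative length since condition 3 fails.

Shortest paths therefore give a potential $d$ whose increase along any edge is at most the length of that edge. Take $Q(x,y)=2^{d(x)-d(y)}$ on $\mathcal X_0\times\mathcal Y_0$, and $Q=0$ elsewhere. ∎

Suppose that condition 3 fails. Put $\delta=Q/W$ on cells with $W>0$, and $\delta=1$ on the others. Given a cell $c$, let $J=0$ with probability $\delta(c)$, and $J=c$ otherwise. This is a separator, since a function supported on one cell is a product.

Eve can generate $J$ from $Z$. She maps an erasure to $0$, and maps a revealed cell $c$ to $0$ with probability $(\delta(c)-\varepsilon(c))/(1-\varepsilon(c))$. Hence the intrinsic information is zero. Furthermore, Lemma 10 and data processing give $I(M;\hat M)\le I(M;Z^nFG_B)$, so $C_{\text{PD-EA}}=0$ by Fano's inequality.

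Suppose now that condition 3 holds. The erasure symbol alone makes (4) true, so condition 1 follows from Theorem 4.

It remains to prove condition 2. If the intrinsic information were zero, some channel from $Z$ to $J$ would induce a separator $\pi$. Let $\mu_j$ be the probability that this channel maps an erasure to $j$. Then $Q_j=W\pi(j|\cdot)$ is a product, $Q_j\ge\mu_j\varepsilon W$, and $\sum_jQ_j=W$. For every cycle,

$$
\begin{aligned}
\prod_i\big(\varepsilon(x_i,y_i)W(y_i|x_i)\big)^{1/k}
&\le\sum_j\prod_iQ_j(x_i,y_i)^{1/k}\\
&=\sum_j\prod_iQ_j(x_{i+1},y_i)^{1/k}
\le\prod_iW(y_i|x_{i+1})^{1/k}.
\end{aligned}
$$

The equality holds because $Q_j$ is a product, and the last step is Hölder's inequality. This contradicts condition 3. ∎

## VIII. Proof of Theorem 6

### A. Converse for Classical Protocols

Without entanglement, Eve need not be able to generate $J$. It suffices that her observation be less noisy than $J$. This idea is from [21], and was applied to erasure sources in [20].

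For $0<\beta<1$, let

$$
m_\beta(a,b)=\frac{ab}{\beta a+(1-\beta)b},\qquad m_\beta(0,0)=0.
$$

This function is homogeneous, nondecreasing in both arguments, and at least $\min\{a,b\}$. Define the *overlap* of a channel $\pi$ on cells by

$$
\omega(\pi)=\min_{c\ne c'}\ \inf_{0<\beta<1}\ \sum_jm_\beta\big(\pi(j|c),\pi(j|c')\big).
$$

By [22], every classical Markov chain $M-C-J$ in which $J$ is generated by $\pi$ satisfies

$$
I(M;J)\le(1-\omega(\pi))\,I(M;C). \tag{12}
$$

A proof is included in the Appendix.

**Lemma 12.** Suppose that $W$ has a separator with $\omega(\pi)\ge\varepsilon$. Then every protocol as in Definition 2 over $\mathcal N_{W,\varepsilon}$ satisfies $I(M;\hat M)\le I(M;Z^nF)$. In particular, $C_{\text{PD}}=0$.

*Proof.* Put $C_t=(X_t,Y_t)$ and $S_t=(F,Z^{t-1},J_{t+1}^n)$. Neither $Z_t$ nor $J_t$ influences the protocol. Hence each is independent of $(M,S_t)$ given $C_t$, even for adaptive inputs. Applying (12) for each value of $S_t$ gives

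$$
I(M;J_t|S_t)\le(1-\varepsilon)\,I(M;C_t|S_t)=I(M;Z_t|S_t).
$$

Replacing $J_t$ by $Z_t$ for $t=1,\dots,n$ in turn, we obtain $I(M;J^nF)\le I(M;Z^nF)$. Lemma 10 with trivial $G_B$ and Fano's inequality complete the proof. ∎

It remains to construct separators with a large overlap. We specify only some of their output symbols. Any probability left over at a cell $c$ is assigned to the symbol $J=c$, which preserves the product property.

### B. Part (a)

Let $N=(|\mathcal X|-1)(|\mathcal Y|-1)$, and introduce one symbol $j$ for each $2\times2$ submatrix of $W$. Let $\theta_j\in[\varepsilon_2,1]$ be the smaller of the two cycle ratios of this submatrix. Set $\pi(j|c)=\theta_j/N$ on the diagonal with the larger product, $\pi(j|c)=1/N$ on the other diagonal, and $\pi(j|c)=0$ elsewhere.

The two diagonals of $W\pi(j|\cdot)$ then have equal products, so this function is a product. Each cell lies in $N$ submatrices, so the assigned probabilities sum to at most one. Any two cells lie in a common submatrix, so $\omega(\pi)\ge\varepsilon_2/N$. Lemma 12 proves part (a).

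### C. Part (b)

Assume $\varepsilon_*<\varepsilon_2$. Lemma 11, with $\varepsilon=\varepsilon_*$, gives a product $Q$ such that $\delta=Q/W$ takes values in $[\varepsilon_*,1]$. Call a cell *low* if $\delta=\varepsilon_*$, and *full* if $\delta=1$. No cell is both.

Since $W$ is not a product, some cell is not low. Let $\delta_1>\varepsilon_*$ be the least value of $\delta$ on such cells, and put $\lambda=1-\varepsilon_*/\delta_1\in(0,1)$. The assumption enters through one observation:

> No $2\times2$ submatrix has two low cells on one diagonal and two full cells on the other.

Indeed, since $Q$ is a product, such a submatrix would give a cycle of length two with ratio $\varepsilon_*$.

We perturb the separator of Section VII, gaining overlap of order $g$ at a cost of order $g^{3/2}$. Fix a small $g>0$. For each ordered pair $(c,c')$ of distinct cells with $c$ low, define a product $r_{cc'}$ by the following table.

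| | Value at $c$ | Value at $c'$ | Values at the other two corners |
|---|---|---|---|
| $c'$ low | $g$ | $g$ | $g^{1/2}$ at a corner that is not full, $g^{3/2}$ at the other |
| $c'$ not low | $g$ | $g^2$ | $g^{3/2}$ at both |

The last column applies only when $c$ and $c'$ differ in both coordinates. All remaining values are zero. The observation guarantees that the corner required in the first row exists. Each $r_{cc'}$ is a product: it is supported on one row or column, or on a $2\times2$ submatrix whose diagonals have equal products.

Let $L$ be the number of these pairs, and put $\kappa=1-Lg^{3/2}$. Define

$$
\pi(0|\cdot)=\kappa\,\delta,\qquad \pi\big((c,c')\,|\,\cdot\big)=r_{cc'}\,\delta.
$$

After multiplication by $W$, these become $\kappa Q$ and $r_{cc'}Q$, which are products.

On a full cell, every $r_{cc'}$ is at most $g^{3/2}$, so the assigned probabilities sum to at most one. On any other cell they sum to at most $\delta\,(1+Lg^{1/2})$, which is below one for small $g$. Thus $\pi$ extends to a separator.

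We now bound the sum defining the overlap, for two distinct cells $c,c'$ and any $\beta$.

1. *Neither cell is low.* The symbol $0$ contributes at least $\kappa\delta_1$.

2. *Both cells are low.* The symbols $0$ and $(c,c')$ contribute $\kappa\varepsilon_*+\varepsilon_*g$.

3. *Exactly one cell is low.* Exchanging $\beta$ with $1-\beta$ if necessary, assume that it is $c$. The symbol $0$ contributes at least
$$
\kappa\,m_\beta(\varepsilon_*,\delta_1)=\frac{\kappa\varepsilon_*}{1-\lambda\beta}\ge\kappa\varepsilon_*(1+\lambda\beta).
$$
If $\beta\ge g$, this is at least $\kappa\varepsilon_*(1+\lambda g)$. If $\beta<g$, the symbol $(c,c')$ contributes in addition at least
$$
\varepsilon_*\,m_\beta(g,g^2)=\frac{\varepsilon_*g^2}{\beta+(1-\beta)g}\ge\frac{\varepsilon_*g}{2}.
$$

Altogether,

$$
\omega(\pi)\ge(1-Lg^{3/2})\,\min\big\{\delta_1,\ \varepsilon_*(1+\lambda g/2)\big\}.
$$

For small $g$, the right-hand side is a number $\varepsilon'>\varepsilon_*$. Lemma 12 gives $C_{\text{PD}}=0$ for $\varepsilon\le\varepsilon'$, while Theorem 5 gives $C_{\text{PD-EA}}>0$ for $\varepsilon>\varepsilon_*$.

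### D. Part (c)

If $\varepsilon\le\varepsilon_*$, both capacities vanish by Theorem 5. If $\varepsilon>\varepsilon_*=\varepsilon_2$, Alice can transmit independent uniform inputs, and Theorem 2 gives $C_{\text{PD-EA}}\ge C_{\text{PD}}>0$. ∎

## IX. Proof of Theorem 7 and Corollary 8

Represent $\mathbb Z_k$ by $\{0,\dots,k-1\}$, and let $\sigma=\sum_{j=0}^{k-1}q^j>1$. Then

$$
W(y|x)=\sigma^{-1}\,q^{\,y-x}\,q^{\,k\cdot\mathbf 1[y<x]}.
$$

The ratio of the smallest entry to the largest is $q^{k-1}$, so $\varepsilon_*\ge q^{k-1}$. The cycle $x_i=y_i=i$ of length $k$ attains this value.

The factors $q^{y-x}$ cancel in (1). A cycle of length two therefore has ratio $q^{ke/2}$, where

$$
e=\mathbf 1[y_1<x_2]+\mathbf 1[y_2<x_1]-\mathbf 1[y_1<x_1]-\mathbf 1[y_2<x_2].
$$

The value $e=2$ would require $x_1\le y_1<x_2\le y_2<x_1$, which is impossible. The cells $(0,0)$ and $(1,1)$ give $e=1$. Hence $\varepsilon_2=q^{k/2}$, which exceeds $q^{k-1}$ for $k\ge3$.

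The upper bound in (5) now gives $C_{\text{PD}}=0$ by Theorem 6(a).

Every column of $W$ is a permutation of the noise distribution, so

$$
h(W)=\frac{k^2}{\sigma\sum_{j=0}^{k-1}q^{-j}}=\frac{k^2q^{k-1}}{\sigma^2}<k^2q^{k-1}.
$$

Each of Eve's outputs other than the erasure identifies the input, and contributes zero to (2). Thus $h(\overline W)=\varepsilon$. The lower bound in (5) and Theorem 3 give $C_{\text{S-EA}}>0$. This proves Theorem 7. ∎

For the corollary, fix a channel satisfying (5), and choose $\ell$ with $\ell\,C_{\text{S-EA}}>R'$. Let $\mathcal N$ consist of $\ell$ parallel copies of this channel and a noiseless link of $R$ bits that Eve does not observe. Sending $M$ over the link and $M'$ over the copies achieves $(R,R')$. The link alone gives $C_{\text{PD}}(\mathcal N)\ge R$.

Conversely, take any classical protocol for $\mathcal N$, and regard the link symbols $A^n$ as additional public messages. This is a protocol for $n\ell$ uses of the original channel. Lemma 12, with the separator of Section VIII-B, gives

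$$
I(M;\hat M)\le I(M;Z^{n\ell}FA^n)\le I(M;Z^{n\ell}F)+nR.
$$

Hence $C_{\text{PD}}(\mathcal N)\le R$. ∎

## X. Summary and Discussion

We have compared two resources for secure communication over a classical channel: public discussion, and entanglement that may be intercepted. The second can create secrecy where the first cannot. For erasure eavesdroppers, the two together give a positive rate exactly when the intrinsic information is positive.

### A. Entanglement With Eve

Lemma 10 holds with or without assistance. The step that fails with assistance is in Lemma 12, where (12) is applied separately to each value of the conditioning variable. An intercepted quantum share cannot be conditioned on in this way.

Beigi and Gohari [27] showed that quantum conditioning is richer than classical conditioning, and the corresponding channel orders are studied in [28], [29]. Lemma 9 gives an explicit instance. An observer who can always exclude one input learns as much about $U$, to leading order, as an observer who knows the input. The left-hand side of (4) is a multi-hypothesis affinity of the kind that governs error exponents in exclusion [30].

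### B. Interception

In our codes, $U$ is independent of the channel input, so a receiver without the share learns nothing about it. Suppose that each share goes independently to Bob or to Eve with probability $1/2$, and that both know who received it. Both terms on the left of (9) are then halved. The feedback-free scheme of Theorem 7 therefore keeps a positive rate when Eve actually takes half of the shares.

### C. Size of the Advantage

For $W$ with positive entries and any input $x_0$, the product

$$
Q(x,y)=W(y|x_0)\,\min_{y'}\frac{W(y'|x)}{W(y'|x_0)}
$$

satisfies $\varepsilon_2^2W\le Q\le W$. It follows from (1) that $\varepsilon_*\ge\varepsilon_2^2$, so assistance can at most square the erasure threshold.

The geometric channel approaches this limit in the exponent. For fixed $q$ and growing $k$, its classical threshold is $q^{k/2+o(k)}$. Its assisted threshold is $q^{k+o(k)}$, with or without discussion.

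### D. Limitations

Our results concern positivity, and do not determine the values of the positive capacities. The proof takes $s$ small enough for the logarithm in (9) to dominate the error term. The rates certified in Theorem 7 are therefore extremely small, and the alphabets in Corollary 8 are correspondingly large.

When $\varepsilon_*<\varepsilon_2$, we place the classical threshold in $(\varepsilon_*,\varepsilon_2]$ but do not determine it. We prove that condition (4) is necessary only for erasure eavesdroppers.

## Appendix: Proof of (12)

We follow [22]. Write $\omega=\omega(\pi)$. By Jensen's inequality, it suffices to show that $(1-\omega)H(C)-H(J)$ is concave in the distribution $p$ of $C$.

Take $p$ of full support and a direction $p(c)f(c)$ with $\mathbb E_pf=0$. Up to a positive constant, the second derivative in this direction is $\omega\,\mathbb E_pf^2-\mathbb E\,\mathrm{Var}(f|J)$. We must therefore show that

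$$
\sum_j\min_a\sum_cp(c)\,\pi(j|c)\,(f(c)-a)^2\ \ge\ \omega\sum_cp(c)f(c)^2.
$$

For fixed $f$, the left-hand side is concave in $p$ and the right-hand side is linear. It is enough to check the vertices of the polytope $\{p:\mathbb E_pf=0\}$, which are supported on at most two cells.

On one cell, both sides vanish. On two cells $c,c'$ with weights $\beta$ and $1-\beta$, put $v=\beta(1-\beta)(f(c)-f(c'))^2$. The left-hand side is $v\sum_jm_\beta(\pi(j|c),\pi(j|c'))$, and the right-hand side is $v\,\omega$. The inequality holds by the definition of $\omega$. ∎
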